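# Minimax estimation of a Kronecker structured covariance matrix with sparse and smooth Cholesky factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ independent, mean-zero normal $p\times q$ matrices with a Kronecker structured covariance, where the eigenvalues of both components lie in a known interval $[1/d,d]$. The modified Cholesky factors are sparse, and their differences of a fixed order along the subdiagonals have a bounded sum of squares. We determine the minimax squared Frobenius risk, up to constants, for each triangular factor and for the whole covariance matrix. The result holds for all $n\ge1$ and $p,q\ge2$, and at all levels of sparsity and smoothness. One estimator, computed from $O(\log(pq))$ convex programs, attains these rates without knowing the levels. This improves the rates of Dai, Hao, Jin and Liang, removes their sample size conditions, and quantifies the gain from smoothing. Our rates for the innovation variances are optimal under an additional condition, which their assumptions imply.

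**Keywords:** Covariance matrix estimation; Kronecker structure; modified Cholesky decomposition; minimax rate; shrinkage and smoothing

## 1. Introduction

Matrix-valued observations arise when measurements are indexed in two ways, for example by time and by position. A common model takes their covariance to be $\Psi\otimes\Sigma$, with a $p\times p$ row component $\Sigma$ and a $q\times q$ column component $\Psi$. When the indices are ordered, the modified Cholesky decomposition (MCD) [2] describes each component by autoregressive coefficients and innovation variances. Many of the coefficients are typically zero, and those at a given lag change slowly.

Dai, Hao, Jin and Liang [1] used both features in a likelihood with shrinkage and smoothing penalties. Let $s_1,s_2$ count the nonzero coefficients in the triangular factors $T_1,T_2$, and let $D_1,D_2$ be the diagonal factors. Their Theorem 4.1 gives squared Frobenius errors of orders

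$$
\frac{s_1s_2\log(pq)}n\ \text{ for }T_1,T_2,\qquad \frac{p\log(pq)}n\ \text{ for }D_1,\qquad \frac{q\log(pq)}n\ \text{ for }D_2. \tag{1}
$$

It assumes bounded eigenvalues and

$$
s_1s_2\log(pq)=o(n),\qquad \max(s_1,s_2)\max(p,q)\log(pq)=o(n). \tag{2}
$$

Smoothness does not appear in (1). The smoothing penalty is only required to be small enough to do no harm.

Faster rates are known for related Kronecker models. Zhou [3] showed that a single matrix can suffice when the precision matrices are sparse. Under growth conditions, Lyu et al. [4] obtained the squared error $(p+s)\log p/(nq)$ for a row precision matrix with $s$ nonzero off-diagonal entries. Sun and Khare [5] proved a joint rate for a local minimizer of the penalized likelihood. Franks et al. [6] treated unstructured components, and Zhan and Katzfuss [7] treated inverse Cholesky factors with prescribed supports. These results show that the effective sample size for $\Sigma$ is $nq$, but they do not exploit smoothness along the subdiagonals.

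For vector data, Verzelen [8] and Liu and Ren [9] developed minimax theory for sparse or bandable Cholesky factors. Smoothing of the subdiagonals was proposed by Wu and Pourahmadi [10], and was later carried out with fused penalties [11] and sieves [12]. Dahlhaus et al. [13] used wavelets for time-varying autoregressions of fixed order. Hebiri and van de Geer [14] proved sparsity inequalities for regression with combined shrinkage and smoothing. We know of no minimax rate in this literature for a Cholesky factor that is smooth and has an unknown sparse support.

This paper finds that rate for normal data whose covariance components have bounded eigenvalues, with no condition relating $n$ to the dimensions. For $T_1$ it is smaller than (1) by a factor of order at least $qs_2$. For smooth factors it can also be smaller, by a power of $p$, than the best rate available from sparsity alone. The rate is attained by a new estimator, and we make no claim about the flip-flop estimator of [1].

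Several tools are borrowed. We treat the two modes separately, as in [3], use the bases of Alpert et al. [18], and compare with an ideal risk in the manner of Donoho and Johnstone [19]. The upper bound builds on the coding argument of Barron and Cover [15], and on the random rounding by which Barron and coauthors extended it to $L_1$ penalties; see [16,17]. Here that argument controls only truncated singular values of the error. We add a convex spectral penalty that converts this control into a Frobenius bound. The lower bound requires random sparse and smooth matrices of bounded operator norm. For these we use the barrier method [20,21] and Šidák's inequality [22], the latter in the manner of Gluskin [23].

Section 2 describes the model and Section 3 the estimator. Section 4 contains the main results, Section 5 gives examples, and Section 6 concludes. The proofs are in the appendices.

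We write $A'$, $\|A\|$, $\|A\|_F$ and $\varsigma_j(A)$ for the transpose, operator norm, Frobenius norm and singular values of $A$, and $\langle A,B\rangle=\operatorname{tr}(A'B)$. The subscript $0$ marks a true value. Positive constants $c,C$ may change from line to line. They depend only on $d$ and on the difference order $m$, and $\asymp$ means equality up to such constants.

## 2. Modified Cholesky decomposition of a Kronecker product covariance structure

### 2.1. The model

Let $X_1,\dots,X_n$ be independent $N_{p,q}(0,\Sigma,\Psi)$ matrices, so that $\operatorname{vec}X_i$ has covariance $\Lambda=\Psi\otimes\Sigma$. Throughout, $n\ge1$ and $p,q\ge2$. As in [1], the components are identified by $\psi_{11}=1$. Their MCDs are

$$
T_1\Sigma T_1'=D_1=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2),\qquad T_2\Psi T_2'=D_2=\operatorname{diag}(1,\gamma_2^2,\dots,\gamma_q^2),
$$

with $T_1,T_2$ unit lower triangular.

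Suppose that the eigenvalues of $\Sigma$ lie in $[1/d,d]$. Then so do the conditional variances $\sigma_t^2$. Moreover $T_1T_1'\preceq dD_1$, so $\|T_1\|\le d$. The same holds for the second component.

### 2.2. Sparsity and smoothness

Let $\mathcal L$ be the space of strictly lower triangular $p\times p$ matrices, of dimension $M=p(p-1)/2$. Fix an integer $m\ge1$. For $\Phi=(\phi_{tj})\in\mathcal L$, define the roughness $\mathcal R(\Phi)$ by

$$
\mathcal R(\Phi)^2=\sum_{j\ge1}\ \sum_{t=j+1}^{p-m}\Big\{\sum_{l=0}^m(-1)^l\binom ml\phi_{t+l,\,t+l-j}\Big\}^2 .
$$

For $m=2$ this is the smoothing penalty of [1].

For $d>1$, an integer $1\le s\le M$ and $R\ge0$, let $\mathcal C(p,s,R)$ be the set of $p\times p$ covariance matrices with eigenvalues in $[1/d,d]$ such that $\Phi=I-T$ has at most $s$ nonzero entries and $\mathcal R(\Phi)\le R$. The positions of the nonzero entries are arbitrary.

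## 3. Regularized estimation of the Kronecker product covariance structure

We describe the estimator of $T_1$. Put $N=nq$ and

$$
Y=[X_1:\cdots:X_n]\sim N_{p,N}(0,\Sigma_0,W),\qquad W=I_n\otimes\Psi_0. \tag{3}
$$

For $T_2$, apply the same procedure to the transposed observations.

We use two orthonormal bases $\mathcal B=(B_1,\dots,B_M)$ of $\mathcal L$. The *coordinate basis* consists of the matrix units, in any fixed order.

To construct the *multiscale basis*, split each subdiagonal into two intervals whose lengths differ by at most one, and continue down to single positions. Call all these intervals, including the whole subdiagonal, *nodes*. For a node $\mathcal I$, let $\mathcal P(\mathcal I)$ be the space of vectors that are polynomial of degree less than $m$ on $\mathcal I$ and zero elsewhere.

- For each whole subdiagonal $\mathcal I$, take an orthonormal basis of $\mathcal P(\mathcal I)$. These are the *root vectors*.
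- For each node $\mathcal I$ with halves $\mathcal I_1,\mathcal I_2$, take an orthonormal basis of the orthogonal complement of $\mathcal P(\mathcal I)$ in $\mathcal P(\mathcal I_1)\oplus\mathcal P(\mathcal I_2)$. These are the *detail vectors*.

A node carries at most $m$ vectors of each kind, and their *width* is $|\mathcal I|$. List the root vectors first, by increasing width, and then the detail vectors, by decreasing width.

Let $\kappa=(\mathcal B,k)$ range over the two bases and the powers of two $1\le k\le2p^2$. For each $\kappa$, write $\theta_i=\langle\Phi,B_i\rangle$ and set

$$
\lambda_i^2=\frac{2\log(e+i/k)}N,\qquad w_i=\lambda_i\Big(9d^2+\frac{\|B_iY\|_F^2}N\Big).
$$

Define

$$
Q(\Phi)=\frac{\|(I-\Phi)Y\|_F^2}{N},\qquad \delta(\Phi)^2=\sum_j\{\varsigma_j(I-\Phi)-d\}_+^2 .
$$

Thus $\delta(\Phi)$ is the Frobenius distance from $I-\Phi$ to the convex set $\{A:\|A\|\le d\}$. The function $\delta^2$ is convex, and its gradient requires one singular value decomposition.

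**Step 1.** For each $\kappa$, let $\hat\Phi_\kappa$ minimize over $\mathcal L$, to within $1/N$, the convex function

$$
Q(\Phi)+\delta(\Phi)^2+2\sum_iw_i|\theta_i|.
$$

**Step 2.** Put $H_\kappa(\Phi)=k/N+\sum_i\min(w_i|\theta_i|,w_i^2)$. Let $\hat\kappa$ minimize

$$
Q(\hat\Phi_\kappa)+\delta(\hat\Phi_\kappa)^2+32d^2H_\kappa(\hat\Phi_\kappa),
$$

and set $\hat T_1=I-\hat\Phi_{\hat\kappa}$.

**Step 3.** Let $[x]$ be the point of $[1/d,d]$ nearest to $x$, and let $x_i$ be the first column of $X_i$. Put

$$
\hat\tau_2=\Big[\frac{\sum_i\|x_i\|^2}{np}\Big],\qquad \hat\tau_1=\Big[\frac{\sum_i\|X_i\|_F^2}{npq\,\hat\tau_2}\Big],\qquad \hat\sigma_t^2=\Big[\frac{(\hat T_1YY'\hat T_1')_{tt}}{N\hat\tau_1}\Big].
$$

This defines $\hat D_1$. Define $\hat D_2$ by the last formula applied to the transposed observations, with $\hat T_2,\hat\tau_2$ in place of $\hat T_1,\hat\tau_1$, and set its first entry to $1$.

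**Step 4.** Truncate the singular values of $\hat T_1$ at $d$, obtaining $\tilde T_1$. Apply $[\,\cdot\,]$ to the eigenvalues of $\tilde T_1'\hat D_1^{-1}\tilde T_1$ and invert the result, obtaining $\hat\Sigma$. Define $\hat\Psi$ likewise, and put $\hat\Lambda=\hat\Psi\otimes\hat\Sigma$.

The procedure uses only the data, $d$ and $m$.

## 4. Main results: theoretical convergence

We use two assumptions.

**(C1)** The eigenvalues of $\Sigma_0$ and $\Psi_0$ lie in $[1/d,d]$, where $d>1$ is known.

**(S)** $\Sigma_0\in\mathcal C(p,s_1,R_1)$ and $\Psi_0\in\mathcal C(q,s_2,R_2)$.

Every pair satisfying (C1) satisfies (S) for some $s_1,s_2,R_1,R_2$. With $L=\log(ep^2/s)$, define

$$
\rho(N,p,s,R)=\frac{\sqrt s}N+\min\Big\{R^{\frac2{2m+1}}\Big(\frac{sL}N\Big)^{\frac{2m}{2m+1}},\ \frac{sL}N,\ s^{2m}R^2,\ s,\ p\Big\}. \tag{4}
$$

Put $\rho_1=\rho(nq,p,s_1,R_1)$ and $\rho_2=\rho(np,q,s_2,R_2)$.

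**Theorem 4.1.** *Under (C1) and (S), for all $n\ge1$ and $p,q\ge2$,*

$$
\begin{aligned}
\mathbb E\|\hat T_j-T_{j,0}\|_F^2&\le C\rho_j,\qquad j=1,2,\\
\mathbb E\|\hat D_1-D_{1,0}\|_F^2&\le C\Big\{\frac p{nq}+\frac1n+\min(\rho_1,\rho_1^2)\Big\},\\
\mathbb E\|\hat D_2-D_{2,0}\|_F^2&\le C\Big\{\frac q{np}+\min(\rho_2,\rho_2^2)\Big\},\\
\mathbb E\|\hat\Lambda-\Lambda_0\|_F^2&\le C\Big\{q\rho_1+p\rho_2+\frac{p+q}n\Big\}.
\end{aligned}
$$

For a parameter $A$, let $\mathfrak M(A)=\inf_{\tilde A}\sup\mathbb E\|\tilde A-A_0\|_F^2$. The infimum is over all estimators, and the supremum is over all pairs that satisfy (S) and $\psi_{11}=1$.

**Theorem 4.2.** *For all $n\ge1$, $p,q\ge2$, $1\le s_1\le\binom p2$, $1\le s_2\le\binom q2$ and $R_1,R_2\ge0$,*

$$
\mathfrak M(T_1)\asymp\rho_1,\qquad \mathfrak M(T_2)\asymp\rho_2,\qquad \mathfrak M(\Lambda)\asymp q\rho_1+p\rho_2+\frac{p+q}n .
$$

*Moreover, $\mathfrak M(D_1)\ge c\{p/(nq)+1/n\}$ and $\mathfrak M(D_2)\ge cq/(np)$.*

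The upper bounds come from an oracle inequality that does not involve (S). With $\Phi_0=I-T_{1,0}$ and $\theta_{0i}=\langle\Phi_0,B_i\rangle$, let

$$
r_1=\min_\kappa\Big\{\frac kN+\sum_i\min(\theta_{0i}^2,\lambda_i^2)\Big\}. \tag{5}
$$

Define $r_2$ in the same way for the second component.

**Theorem 4.3.** *Under (C1) alone, all bounds of Theorem 4.1 hold with $r_j$ in place of $\rho_j$.*

The proofs are given in Appendices 2 and 3.

The first term inside the minimum in (4) is the gain from combining shrinkage with smoothing. Smoothing over $h$ positions leaves about $s/h$ active coefficients, each costing $L/N$, and causes a squared bias of order $h^{2m}R^2$. The term $\sqrt s/N$ comes from the corner of the triangle. About $\sqrt s$ short subdiagonals can carry arbitrary constants with no roughness.

To compare with [1], note that for every $R_1$,

$$
\rho_1\le\frac{2s_1L_1}{nq},\qquad L_1=\log(ep^2/s_1).
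$$

This is below (1) by a factor of order at least $qs_2$, and (2) is not needed. For $T_2$ the factor is $ps_1$.

If (2) does hold, then $s_1L_1=O(n/p)$. Since also $s_1L_1\le p^2$, we get $\rho_1^2=O\{p/(nq)\}$, and similarly $\rho_2^2=O\{q/(np)\}$. Under (2), the minimax rates for $D_1$ and $D_2$ are therefore exactly

$$
\frac p{nq}+\frac1n\qquad\text{and}\qquad\frac q{np}.
$$

The term $1/n$ is the cost of the normalization $\psi_{11}=1$.

## 5. Examples

**Slowly varying coefficients.** Let $m=2$, $n=1$ and $p=q$, and assume (C1). Suppose that $T_{1,0}$ has a bounded number of nonzero subdiagonals, at unknown lags, each of the form $f(t/p)$ with $f''$ bounded. We may take $s_1\asymp p$ and $R_1^2\asymp p^{-3}$, so $\rho_1\asymp p^{-1/2}$. Without the smoothness constraint, Theorem 4.2 gives a minimax risk of order $\log p$. Thus $\hat T_1$ is consistent in the unnormalized Frobenius norm from one matrix, which no estimator can guarantee from sparsity alone.

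**AR(1) covariance.** If (C1) holds and $\Sigma_0$ is AR(1), then $\Phi_0$ has one constant nonzero subdiagonal. At most $m$ multiscale coefficients are nonzero. Taking $k=1$ in (5) gives $\mathbb E\|\hat T_1-T_{1,0}\|_F^2\le C\log p/(nq)$, whereas (1) gives $ps_2\log(pq)/n$.

**Vectors and arrays.** The upper bound for $T_1$ uses only that $Y\sim N_{p,N}(0,\Sigma_0,W)$, with the eigenvalues of $\Sigma_0$ and $W$ in $[1/d,d]$. The lower bound uses $W=I$. Hence (4) is also the minimax rate for $N\ge1$ independent normal vectors, including a single series. It is likewise the rate for each triangular factor of an array-normal model of fixed order $K\ge2$ whose components satisfy (C1). There $N$ is $n$ times the product of the other dimensions, the estimator uses $d^{K-1}$ in place of $d$, and the constants also depend on $K$.

## 6. Conclusion

For normal data whose covariance components have eigenvalues in a known interval $[1/d,d]$, we have determined how sparsity and smoothness jointly govern the estimation of the triangular factors and of $\Psi\otimes\Sigma$. The rates hold at every sample size and are attained adaptively by convex programs.

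For $D_1$ and $D_2$, the upper and lower bounds differ when the term $\min(\rho_j,\rho_j^2)$ dominates. This cannot happen under (2), and we leave that range open. The constants in Section 3 were chosen for the proofs, and we have not studied their numerical calibration.

## Appendix 1. Some lemmas

In the setting of (3), assume (C1) and put $a=1/(8d^2)$ and $E=T_{1,0}Y$. For $\Gamma\in\mathcal L$, let

$$
G(\Gamma)=Q(\Phi_0+\Gamma)-Q(\Phi_0)=\frac{\|\Gamma Y\|_F^2-2\langle E,\Gamma Y\rangle}N.
$$

For any square matrix $A$, let $F(A)^2=\sum_j\min\{\varsigma_j(A)^2,4d^4\}$. Mirsky's inequality, $\sum_j\{\varsigma_j(A)-\varsigma_j(B)\}^2\le\|A-B\|_F^2$, shows that $F$ is 1-Lipschitz in the Frobenius norm.

Let $\Phi\in\mathcal L$ and $\Delta=\Phi-\Phi_0$. Since $\|T_{1,0}\|\le d$, there is a matrix $A$ with $\|A\|\le2d$ and $\|\Delta-A\|_F=\delta(\Phi)$. Then $F(A)=\|A\|_F$, so $\|\Delta\|_F\le F(\Delta)+2\delta(\Phi)$. Consequently

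$$
\tfrac a2\|\Delta\|_F^2\le aF(\Delta)^2+\delta(\Phi)^2. \tag{A1}
$$

**Lemma A.1.** *For each fixed $\Gamma\in\mathcal L$, $\ \mathbb E\exp\big(aN\{2aF(\Gamma)^2-G(\Gamma)\}\big)\le1$.*

*Proof.* Row $t$ of $E$ is independent of the first $t-1$ rows of $Y$, and is centred normal with covariance $\sigma_t^2W\preceq d^2I$. Row $t$ of $\Gamma Y$ depends only on those earlier rows. Since $(4a)^2d^2/2=a$, successive conditioning gives

$$
\mathbb E\exp\big(4a\langle E,\Gamma Y\rangle-a\|\Gamma Y\|_F^2\big)\le1 .
$$

The covariance of $\operatorname{vec}(\Gamma Y)$ is $W\otimes\Gamma\Sigma_0\Gamma'\succeq d^{-2}I_N\otimes\Gamma\Gamma'$. By the Cauchy–Schwarz inequality,

$$
\mathbb Ee^{-aNG(\Gamma)}\le\big(\mathbb Ee^{-a\|\Gamma Y\|_F^2}\big)^{1/2}\le\det\Big(I+\frac{\Gamma\Gamma'}{4d^4}\Big)^{-N/4}\le e^{-NF(\Gamma)^2/(32d^4)}.
$$

The last step uses $\log(1+x)\ge\min(x,1)/2$. Finally, $1/(32d^4)=2a^2$. ∎

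**Lemma A.2.** *There is a random variable $\zeta\ge0$ with $\mathbb Ee^\zeta\le4$ such that, almost surely, the following holds for all $\kappa$, all $J\subset\{1,\dots,M\}$, all diagonal zero-one matrices $P$ and all $\Phi\in\mathcal L$. With $\Delta=\Phi-\Phi_0$ and $u_i=\theta_i-\theta_{0i}1_{i\in J}$,*

$$
aF(P\Delta)^2\le G(P\Delta)+\sum_iw_i|u_i|+\frac1a\Big(\sum_{i\in J}\lambda_i^2+\frac{3k+\zeta+p1_{P\ne I}}N\Big). \tag{A2}
$$

*Proof.* For $z\in\mathbb Z^M$, define the nonrandom quantities

$$
\Gamma_z=\sum_i(\theta_{0i}1_{i\in J}+\lambda_iz_i)B_i-\Phi_0,\qquad b_z=N\sum_i\lambda_i^2(|z_i|+1_{i\in J})+3k+p1_{P\ne I}.
$$

The numbers $\epsilon_i=e^{-N\lambda_i^2}=(e+i/k)^{-2}$ satisfy $\epsilon_i\le e^{-2}$ and $\sum_i\epsilon_i\le k/e$. Hence both $\prod_i\{1+2\epsilon_i/(1-\epsilon_i)\}$ and $\prod_i(1+\epsilon_i)$ are at most $e^k$. It follows that

$$
\sum_{\kappa,J,P,z}e^{-b_z}\le(1+2^pe^{-p})\sum_\kappa e^{-k}\le3 .
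$$

Set

$$
e^\zeta=1+\sum_{\kappa,J,P,z}\exp\big(aN\{2aF(P\Gamma_z)^2-G(P\Gamma_z)\}-b_z\big).
$$

Lemma A.1 gives $\mathbb Ee^\zeta\le4$. Every term of the sum is at most $e^\zeta$, so

$$
2aF(P\Gamma_z)^2\le G(P\Gamma_z)+\frac{b_z+\zeta}{aN}. \tag{A3}
$$

Now fix the data and $\kappa,J,P,\Phi$. Independently for each $i$, round $u_i/\lambda_i$ at random to an adjacent integer $z_i$, without bias. Write $\mathbb E_z$ for the expectation over this rounding. Then

$$
\mathbb E_z\Gamma_z=\Delta,\qquad \mathbb E_z|z_i|=|u_i|/\lambda_i,\qquad \operatorname{Var}_z(\lambda_iz_i)\le\lambda_i|u_i|.
$$

Since $G$ is quadratic and $F$ is 1-Lipschitz,

$$
\begin{aligned}
\mathbb E_zG(P\Gamma_z)&\le G(P\Delta)+\sum_i\lambda_i|u_i|\,\|B_iY\|_F^2/N,\\
F(P\Delta)^2&\le2\mathbb E_zF(P\Gamma_z)^2+2\sum_i\lambda_i|u_i|.
\end{aligned}
$$

Average (A3) over $z$ and use $2a+1/a\le9d^2$ to obtain (A2). ∎

**Lemma A.3.** *If $\Sigma_0\in\mathcal C(p,s,R)$, then $r_1\le C\rho(N,p,s,R)$.*

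*Proof.* In the coordinate basis, $k=1$ gives $r_1\le1/N+\|\Phi_0\|_F^2\le1/N+d^2\min(s,p)$. Taking $s\le k<2s$ gives $r_1\le CsL/N$. Using the multiscale basis, we shall prove

$$
r_1\le C\Big(\frac{\sqrt s}N+s^{2m}R^2\Big),\qquad r_1\le C\Big(\frac{\sqrt s}N+h^{2m}R^2+\frac{sL}{Nh}\Big)\quad(h\ge1). \tag{A4}
$$

These bounds suffice. The first covers $R=0$. For $R>0$, put

$$
h_*=\{sL/(NR^2)\}^{1/(2m+1)}. \tag{A5}
$$

The first term in the minimum in (4) equals $sL/(Nh_*)$. If $h_*\ge1$, take $h=h_*$ in (A4). Otherwise that term exceeds $sL/N$.

We need three facts.

(a) A half of a node has between $1/3$ and $2/3$ of its length. So each position lies in at most two nodes with length in $(x,2x]$. At most $2\ell/x+8$ such nodes meet a given interval of length $\ell$, and there are at most $4M/h$ nodes longer than $h$ in all.

(b) A basis vector of width $x$ has entries bounded by $Cx^{-1/2}$. Indeed, a polynomial $f$ of degree less than $m$ on $\{1,\dots,\ell\}$ satisfies $\max f^2\le C\ell^{-1}\sum f^2$. This is trivial for bounded $\ell$. For large $\ell$, it holds because the normalized Gram matrix of the monomials $(t/\ell)^j$ has a positive definite limit. Apply it on the node or on its halves.

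(c) If a vector on $m+\ell$ consecutive positions vanishes at the first $m$ or the last $m$ of them, its norm is at most $\ell^m$ times the norm of its $m$th differences. This follows from $m$ cumulative summations, each of operator norm at most $\ell$.

Only nodes longer than $m$ carry detail vectors. On such a node, subtract from $\Phi_0$ the polynomial that agrees with it at the first $m$ positions. This does not change the node's detail coefficients. Applying (c) and summing over nodes with (a) gives

$$
\sum_{\text{details of width}\le h}\theta_{0i}^2\le Ch^{2m}R^2 . \tag{A6}
$$

*Clusters.* From each nonzero subdiagonal of $\Phi_0$, delete all maximal runs of at least $m$ zeros. Call the maximal intervals that remain *clusters*. A cluster is *full* if it is a whole subdiagonal. For a cluster $K$, let $\ell_K$ be its length, let $\Phi_K$ equal $\Phi_0$ on $K$ and zero elsewhere, and put $R_K=\mathcal R(\Phi_K)$.

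Each cluster contains a nonzero entry and no run of $m$ zeros. No $m+1$ consecutive positions meet two clusters. Together with (c), this gives

$$
\sum_K\ell_K\le2ms,\qquad\sum_KR_K^2\le R^2,\qquad\|\Phi_K\|_F\le\ell_K^mR_K\ \text{ if $K$ is not full}. \tag{A7}
$$

Full clusters have distinct lengths, so there are at most $2\sqrt{ms}$ of them. A root vector of width $\ell$ has index $i\le m\ell$. For $k\ge\sqrt s$, the root vectors of full clusters therefore contribute to (5) at most

$$
\frac{2m}N\sum_{K\text{ full}}\Big(1+\frac{m\ell_K}k\Big)\le\frac{C\sqrt s}N. \tag{A8}
$$

By (A7), and by (A6) with $h=2ms$, the squares of all other coefficients sum to at most $Cs^{2m}R^2$. Taking $\sqrt s\le k<2\sqrt s$ proves the first bound in (A4).

For the second bound, choose $k$ with $\sqrt s+s/h\le k<2(\sqrt s+s/h)$. Set aside the vectors covered by (A8). The remaining vectors of width at most $h$ contribute at most $Ch^{2m}R^2$, by (A6) and (A7).

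A vector of width greater than $h$ has index $i\le mp+4mM/h\le Cp^2/h$. Hence $\lambda_i^2\le\lambda^2$, where $\lambda^2=CL/N$. Its contribution is at most $g(\theta_{0i})$, where $g(x)=\min(\lambda|x|,\lambda^2)$. The function $g$ is subadditive and $\Phi_0=\sum_K\Phi_K$. It is therefore enough to bound $\sum_ig(\langle\Phi_K,B_i\rangle)$ over these vectors for each $K$.

By (a), at most $C\ell_K/h$ vectors with width in $(h,\ell_K]$ meet $K$. They contribute at most $C\lambda^2\ell_K/h$.

Wider vectors meet $K$ only if $K$ is not full. For each $j\ge0$, at most $C$ of them have width in $(2^j\ell_K,2^{j+1}\ell_K]$. By (b) and (A7), their inner products with $\Phi_K$ are at most $C2^{-j/2}\ell_K^mR_K$ in absolute value. Put $\beta=2/(2m+1)$, so that $m\beta=1-\beta/2$ and $g(x)\le\lambda^{2-\beta}|x|^\beta$. After summing over $j$, their contribution is at most a constant times

$$
\lambda^{2-\beta}(\ell_K^mR_K)^\beta=\Big(\frac{\lambda^2\ell_K}h\Big)^{1-\beta/2}(h^{2m}R_K^2)^{\beta/2}\le\frac{\lambda^2\ell_K}h+h^{2m}R_K^2 .
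$$

Summing over $K$ with (A7) proves (A4). ∎

The last two lemmas serve the lower bound. Their auxiliary notation is independent of that above.

**Lemma A.4.** *(i) Let $x_1,\dots,x_u$ be independent random vectors in $\mathbb R^{b\mu}$, with $\mathbb Ex_ix_i'=I/\mu$ and $u\le b\mu$. Then $\|\sum_ix_ix_i'\|\le8b$ with probability at least $2^{-u}$.*

*(ii) Let each entry of a $v\times v$ matrix $A(\omega)$ be a sum of $\nu\le h$ terms $ge^{\mathrm ij\omega}$. Here the frequencies $j\in\{0,\dots,h-1\}$ are fixed, and all coefficients $g$ are independent standard normal. Then, with probability at least $e^{-\nu}$,*

$$
\sup_\omega\|A(\omega)\|^2\le C\nu\{v+\log(eh/\nu)\}.
$$

*Proof.* (i) We follow [20,21]. For symmetric $S\prec tI$, put $\varphi_t(S)=\operatorname{tr}(tI-S)^{-1}$. Initially $S=0$ and $t=4b$, so $\varphi_t(S)=\mu/4$.

Suppose that $S\prec tI$ and $\varphi_t(S)\le\mu/4$. Put $t_+=t+4/\mu$ and $K=(t_+I-S)^{-1}$. For the next vector $x$, let

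$$
\xi=x'Kx+\frac{x'K^2x}{\varphi_t(S)-\varphi_{t_+}(S)} .
$$

The denominator is at least $(4/\mu)\operatorname{tr}K^2$. Given the earlier vectors, $\xi$ thus has mean at most $1/2$, and $\xi<1$ with probability at least $1/2$. In that case $S+xx'\prec t_+I$, and the Sherman–Morrison formula gives

$$
\varphi_{t_+}(S+xx')=\varphi_{t_+}(S)+\frac{x'K^2x}{1-x'Kx}\le\varphi_t(S).
$$

After $u$ successful steps, $t=4b+4u/\mu\le8b$.

(ii) Bernstein's inequality for trigonometric polynomials gives $\sup\|dA/d\omega\|\le h\sup\|A\|$. Hence $\sup\|A\|$ is at most twice the maximum over $8h$ equally spaced values of $\omega$. Take a $1/4$-net of the unit sphere of $\mathbb C^v$ with at most $9^{2v}$ points. Then $\sup\|A\|$ is at most four times the largest absolute value among at most $n_0=8h\,9^{4v}$ variables $\operatorname{Re}\{x^*A(\omega)y\}$. These are jointly normal and centred, with variances at most $\nu$.

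Šidák's inequality [22] states that $\Pr(\max_i|Z_i|\le z)\ge\prod_i\Pr(|Z_i|\le z)$ for centred jointly normal variables. With $z^2=2\nu\log(4n_0/\nu)$, the product is at least $\{1-\nu/(2n_0)\}^{n_0}\ge e^{-\nu}$. ∎

**Lemma A.5.** *Let $A_{ij}\in\mathcal L$, for $i\le k$ and $j\le\mu$, have disjoint supports of size at most $h$, where $kh\le s$. Suppose that $c_0h\le\|A_{ij}\|_F^2\le h$ and $\mathcal R(A_{ij})^2\le\eta$, where $c_0>0$ depends only on $m$. Put $V=\sum_ig_iA_{ij_i}$, where the $g_i$ are standard normal, the $j_i$ are uniform on $\{1,\dots,\mu\}$, and all are independent.*

*If $\Pr(\|V\|^2\le t)\ge e^{-k}$, then the minimax risk for $T_1$ over $\mathcal C(p,s,R)$, with $\Psi=I$, is at least*

$$
c\,kh\min\Big\{\frac{\log(e\mu)}{Nh},\ \frac1t,\ \frac{R^2}{k\eta}\Big\}. \tag{A9}
$$

*The last term is omitted when $\eta=0$.*

*Proof.* Choose absolute constants $C_1$ and $\epsilon\in(0,1)$ such that, for all $k\ge1$,

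$$
\Pr\Big(\sum_ig_i^2>C_1k\Big)\le\frac{e^{-k}}4,\qquad\Pr\big(\#\{i:|g_i|\le\epsilon\}>k/4\big)\le2^k\epsilon^{k/4}\le\frac{e^{-k}}4 .
$$

Let $\Omega$ be the event that neither of these two events occurs and $\|V\|^2\le t$. Then $\Pr(\Omega)\ge e^{-k}/2$. Let $\pi$ be the law of $V$ given $\Omega$.

Let $\alpha^2$ be a small constant $c_1$ times the minimum in (A9). Put $\Phi=\alpha V$ and $\Sigma^{-1}=(I-\Phi)'(I-\Phi)$. Each $m$th difference involves at most $m+1$ of the supports. On $\Omega$, for small $c_1$, we therefore have

$$
\|\Phi\|\le1-d^{-1/2},\qquad\mathcal R(\Phi)^2\le(m+1)C_1\alpha^2k\eta\le R^2 .
$$

Hence $\Sigma\in\mathcal C(p,s,R)$. Also $\det\Sigma=1$ and $\operatorname{tr}\Sigma=p+\operatorname{tr}(\Phi\Sigma\Phi')$. The Kullback–Leibler divergence of the law of $Y$ from its law $\mathbb P_0$ under $\Phi=0$ is thus

$$
\tfrac N2\operatorname{tr}(\Phi\Sigma\Phi')\le Cc_1k\log(e\mu). \tag{A10}
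$$

Next fix a realization $V^\circ$ from $\Omega$, with parameters $(g_i^\circ,j_i^\circ)$, and let $0<\epsilon_1\le\epsilon$. Suppose that $\|V-V^\circ\|_F^2\le c_0hk\epsilon_1^2/4$. For at least $3k/4$ indices, the $i$th summands then differ by at most $c_0h\epsilon_1^2$ in squared norm. At least $k/2$ of these indices also have $|g_i^\circ|>\epsilon$. For each of them, necessarily $j_i=j_i^\circ$ and $|g_i-g_i^\circ|\le\epsilon_1$, an event of probability at most $\epsilon_1/\mu$.

For a small absolute $\epsilon_1$, this ball around $V^\circ$ therefore has $\pi$-mass at most

$$
2e^k2^k(\epsilon_1/\mu)^{k/2}\le e^{-3k}\mu^{-k/2}.
$$

By the triangle inequality, the same bound holds for every ball of squared radius $\varrho^2=c_0hk\epsilon_1^2/16$, whatever its centre.

We finish with Fano's argument. Let $\tilde\Phi$ be any estimator. Compare the joint law of $(V,Y)$, where $V\sim\pi$, with $\pi\otimes\mathbb P_0$. The data processing inequality and (A10) give

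$$
\Pr(\|\tilde\Phi-\alpha V\|_F\le\alpha\varrho)\le\frac{Cc_1k\log(e\mu)+\log2}{3k+(k/2)\log\mu}\le\frac12
$$

for small $c_1$. The Bayes risk is at least $\alpha^2\varrho^2/2$, which proves (A9). ∎

## Appendix 2. Proofs of Theorems 4.1 and 4.3

By Lemma A.3, it is enough to prove Theorem 4.3.

### A2.1. The oracle candidate

Fix a $\kappa$ attaining (5), and let $J=\{i:|\theta_{0i}|>\lambda_i\}$. Put $\Delta_*=-\sum_{i\notin J}\theta_{0i}B_i$ and

$$
U=|G(\Delta_*)|+\|\Delta_*\|_F^2+\sum_{i\in J}w_i^2+\frac{k+\zeta}N .
$$

For fixed $\Gamma\in\mathcal L$, the variable $\|\Gamma Y\|_F^2/N$ is a nonnegative combination of $\chi_1^2$ variables with mean at most $d^2\|\Gamma\|_F^2$. Its $L_4$ norm is therefore at most $C\|\Gamma\|_F^2$. The row contributions to $\langle E,\Gamma Y\rangle$ are martingale differences, so $\mathbb E\langle E,\Gamma Y\rangle^2\le d^4N\|\Gamma\|_F^2$. Hence

$$
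\mathbb Ew_i^4\le C\lambda_i^4,\qquad\{\mathbb EG(\Delta_*)^2\}^{1/2}\le C(\|\Delta_*\|_F^2+1/N).
$$

Since $r_1=k/N+\|\Delta_*\|_F^2+\sum_{i\in J}\lambda_i^2$, Minkowski's inequality gives

$$
\mathbb EU^2\le Cr_1^2. \tag{A11}
$$

Let $\Phi=\hat\Phi_\kappa$ and $\Delta=\Phi-\Phi_0$, and write

$$
x=\sum_{i\in J}w_i|\theta_i-\theta_{0i}|\le\sqrt U\,\|\Delta\|_F,\qquad y=\sum_{i\notin J}w_i|\theta_i|.
$$

Compare $\Phi$ with $\Phi_0+\Delta_*$ in Step 1. Since $\delta(\Phi_0+\Delta_*)\le\|\Delta_*\|_F$,

$$
G(\Delta)+\delta(\Phi)^2+2y\le U+2x. \tag{A12}
$$

Combining this with (A1), and with (A2) for $P=I$, gives $\frac a2\|\Delta\|_F^2+y\le3x+CU$. Thus $\|\Delta\|_F^2$, $x$ and $y$ are all at most $CU$. Also $H_\kappa(\Phi)\le U+y$. Using (A12) again,

$$
G(\Delta)+\delta(\Phi)^2+\tfrac4aH_\kappa(\Phi)\le CU. \tag{A13}
$$

### A2.2. The selected candidate

Write $\hat\Phi=\hat\Phi_{\hat\kappa}$, $\hat\Delta=\hat\Phi-\Phi_0$ and $\hat H=H_{\hat\kappa}(\hat\Phi)$. Since $4/a=32d^2$, Step 2 and (A13) give

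$$
G(\hat\Delta)+\delta(\hat\Phi)^2+\tfrac4a\hat H\le CU. \tag{A14}
$$

Apply (A2) to $\hat\kappa$ and $\hat\Phi$, with the index set $\{i:|\hat\theta_i|>w_i\}$. On this set, use $\lambda_i\le w_i$ and $w_i|u_i|\le au_i^2/4+w_i^2/a$. For every $P$, we obtain

$$
aF(P\hat\Delta)^2\le G(P\hat\Delta)+\tfrac a4\|\hat\Delta\|_F^2+\tfrac3a\hat H+\frac{\zeta+p1_{P\ne I}}{aN}. \tag{A15}
$$

Take $P=I$ and use (A1) and (A14). This yields

$$
\tfrac a4\|\hat\Delta\|_F^2+\tfrac1a\hat H\le CU. \tag{A16}
$$

By (A11), $\mathbb E\|\hat T_1-T_{1,0}\|_F^2\le Cr_1$. Transposition gives the bound for $T_2$.

### A2.3. The innovation variances

Put $v_t=(\hat T_1YY'\hat T_1')_{tt}/N$ and $v_t^0=(EE')_{tt}/N$. Then $G(P\hat\Delta)=\sum_tP_{tt}(v_t-v_t^0)$. Let $P$ select the rows with $v_t<v_t^0$. By (A14)–(A16),

$$
Z:=\sum_t|v_t-v_t^0|=G(\hat\Delta)-2G(P\hat\Delta)\le C(U+p/N).
$$

By (A11), considering separately $r_1\le p/N$ and $r_1>p/N$,

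$$
\mathbb E\sum_t\min\{(v_t-v_t^0)^2,1\}\le\min(\mathbb EZ,\mathbb EZ^2)\le C\{\min(r_1,r_1^2)+p/N\}. \tag{A17}
$$

Let $\tau_1=\operatorname{tr}\Psi_0/q$ and $\tau_2=\operatorname{tr}\Sigma_0/p$. Both lie in $[1/d,d]$. The averages $\sum_i\|x_i\|^2/(np)$ and $\sum_i\|X_i\|_F^2/(npq)$ have means $\tau_2$ and $\tau_1\tau_2$, and variances at most $C/(np)$. Thus $\mathbb E(\hat\tau_j-\tau_j)^2\le C/(np)$ for $j=1,2$.

The variable $v_t^0$ has mean $\tau_1\sigma_t^2$ and variance at most $C/N$. The truncation in Step 3 gives

$$
|\hat\sigma_t^2-\sigma_t^2|\le C\{\min(|v_t-v_t^0|,1)+|v_t^0-\tau_1\sigma_t^2|+|\hat\tau_1-\tau_1|\}.
$$

Square, sum over $t$ and use (A17) to obtain the bound for $D_1$. The same argument applies to $D_2$, where each of the last two terms contributes at most $Cq/(np)$.

### A2.4. The covariance matrix

Both truncations in Step 4 are Frobenius projections onto convex sets that contain the corresponding true matrices. All matrices that are multiplied, and all inverses that are taken, have operator norm at most $C$. Hence

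$$
\|\hat\Sigma-\Sigma_0\|_F\le C(\|\hat T_1-T_{1,0}\|_F+\|\hat D_1-D_{1,0}\|_F),
$$

and likewise for $\hat\Psi$. The last bound now follows from

$$
\|\hat\Lambda-\Lambda_0\|_F^2\le2d^2\big(q\|\hat\Sigma-\Sigma_0\|_F^2+p\|\hat\Psi-\Psi_0\|_F^2\big).\qquad∎
$$

## Appendix 3. Proof of Theorem 4.2

The upper bounds are given by Theorem 4.1. We first prove the lower bound for $T_1$, with $\Psi=I$, writing $s=s_1$ and $R=R_1$.

We use the standard fact that a submatrix of a block Toeplitz matrix with symbol $A(\omega)$ has norm at most $\sup_\omega\|A(\omega)\|$. It follows from Parseval's identity.

### A3.1. The term $\sqrt s/N$

Let $h$ be the largest integer with $h(h+1)/2\le s$, and put $k=\lceil h/2\rceil$ and $\mu=1$. Then $h\le p-1$ and $kh\le s$. Let $A_{11},\dots,A_{k1}$ be the indicators of the subdiagonals of lengths $\lfloor h/2\rfloor+1,\dots,h$. Their roughness is zero.

The matrix $V$ of Lemma A.5 is Toeplitz, with $k$ consecutive nonzero diagonals. Lemma A.4(ii), with $v=1$ and with $k$ in place of both $\nu$ and $h$, allows $t=Ck$. Thus (A9) gives the lower bound $ck/N\ge c\sqrt s/N$.

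This settles the cases $R=0$ and $p=2$. From now on, $R>0$ and $p\ge3$.

### A3.2. Smooth bumps at unknown positions

Let $\bar p$ be the largest power of two not exceeding $p/3$, and let $\bar s$ be the largest power of two not exceeding $\min(s,\bar p^2)$. Then $\bar p\asymp p$ and $\bar s\asymp s$. Put $\bar h=\min(\bar s,\bar p)$ and $b=\bar s/\bar h$. For a power of two $h\le\bar h$, set

$$
u=\bar h/h,\qquad k=ub=\bar s/h .
$$

We claim that the minimax risk is at least

$$
c\min\Big\{\frac{sL}{Nh},\ h^{2m}R^2,\ s,\ p\Big\}. \tag{A18}
$$

Let $\chi(y)=\{4y(1-y)\}_+^m$ and $f_x=\chi\{x/(h+1)\}$ for $1\le x\le h$. A *bump* is a matrix carrying $f$ on $h$ consecutive positions of a subdiagonal. We have $0\le f_x\le1$ and $c_0h\le\sum_xf_x^2\le h$. Since $\chi^{(m-1)}$ is Lipschitz on $\mathbb R$, the squared roughness of a bump is at most $\eta=Ch^{1-2m}$.

We place all bumps in the bottom left $\bar p\times2\bar p$ rectangle, which lies strictly below the diagonal. We shall arrange $k$ groups of $\mu$ disjoint bumps so that Lemma A.5 applies with

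$$
\mu\ge\sqrt{\bar p/b},\qquad t\le C\{b+h/\log(e\mu)\}. \tag{A19}
$$

This proves (A18). Indeed, $\bar p^2/\bar s\le(\bar p/b)^2$, so $\log(e\mu)\ge cL$. Also $1/t\ge c\min\{1/b,L/(Nh)\}$, because $N\ge1$. Substitute these bounds in (A9), and use $kh=\bar s$ and $\bar s/b=\bar h\asymp\min(s,p)$.

*Case 1: $h^2b\le\bar p$.* Put $\mu=\bar p/(hb)\ge\sqrt{\bar p/b}$. Divide each row of a $u\times b\mu$ array into $b$ groups of $\mu$ cells. Each cell is an $h\times h$ block and carries the bump $\operatorname{diag}(f)$.

Then $V=A\otimes\operatorname{diag}(f)$, padded with zeros. The $u$ rows of $A$ are independent with second moment matrix $I/\mu$, and $u\le b\mu$. By Lemma A.4(i), $\|V\|^2\le8b$ with probability at least $2^{-u}\ge e^{-k}$.

*Case 2: $h^2b>\bar p$.* Put $v=\min(b,u)$, $\nu=b/v$ and $\mu=h/\nu$. If $v=b$, then $\mu=h>\sqrt{\bar p/b}$. Otherwise $b>1$, so $\bar h=\bar p$ and $\mu=\bar p/b\ge1$. In both cases $\mu$ is an integer satisfying (A19).

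Use a block diagonal arrangement of $u/v$ blocks, each a $v\times v$ array of cells of size $h\times2h$. It fits in the rectangle because $uh\le\bar p$. Each cell carries $h$ bumps: for $0\le j<h$, bump $j$ has the entry $f_x$ at position $(x,x+j)$. Divide them into $\nu$ groups of $\mu$. The total number of groups is $(u/v)v^2\nu=k$.

Condition on the selected bumps. Each block of $V$ is $I_v\otimes\operatorname{diag}(f)$ times an array of Toeplitz cells. After permuting rows and columns, this array is block Toeplitz, with a symbol of the form in Lemma A.4(ii). The blocks are independent. With probability at least $e^{-\nu u/v}\ge e^{-k}$, therefore,

$$
\|V\|^2\le C\{b+\nu\log(e\mu)\}\le C\{b+h/\log(e\mu)\},
$$

where we used $\nu=h/\mu$ and $\log^2(e\mu)\le C\mu$. This proves (A19).

### A3.3. Choice of the width

Let $h_*$ be as in (A5). There are four cases.

- If $h_*<1$, take $h=1$. Then (A18) is $c\min(sL/N,s,p)$.
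- If $1\le h_*\le\bar h$, take $h_*/2<h\le h_*$. Then (A18) is at least $c\min\{sL/(Nh_*),s,p\}$.
- If $h_*>\bar h$ and $s\le p$, take $h=\bar h\asymp s$. Then (A18) is at least $c\min(s^{2m}R^2,s,p)$.
- If $h_*>\bar h$ and $s>p$, then $sL/(Nh_*)\le CsL/(Np)\le C\sqrt s/N$, because $(\sqrt s/p)L\le2$. The bound of Section A3.1 suffices.

Together with Section A3.1, this proves $\mathfrak M(T_1)\ge c\rho_1$.

For $T_2$, take $\Sigma=I$ and apply the construction to $\Psi$. All its innovation variances equal one, so $\psi_{11}=1$.

### A3.4. The innovation variances and the covariance matrix

Take $\Psi=I$ and let $\Sigma$ be diagonal with entries in $\{1,1+\epsilon\}$, where $\epsilon=c/\sqrt{nq}$. Two such models that differ in one entry have Kullback–Leibler divergence at most $Cnq\epsilon^2$. For small $c$, Assouad's lemma gives $\mathfrak M(D_1)\ge cp/(nq)$. Taking $\Sigma=I$ and varying the last $q-1$ diagonal entries of $\Psi$ gives $\mathfrak M(D_2)\ge cq/(np)$ in the same way.

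Next let $\epsilon=c/\sqrt{np}$, and compare $(I_p,I_q)$ with

$$
\Sigma=(1+\epsilon)I_p,\qquad\Psi=\operatorname{diag}\{1,(1+\epsilon)^{-1},\dots,(1+\epsilon)^{-1}\}.
$$

The two laws differ only in the first columns of the observations, so their divergence is at most $Cnp\epsilon^2$. The two values of $D_1$ are at squared distance $p\epsilon^2$. Le Cam's two-point bound gives $\mathfrak M(D_1)\ge c/n$.

Finally, the map $\Sigma\mapsto(T,D)$ is $C$-Lipschitz in the Frobenius norm on the convex set $\{d^{-1}I\preceq\Sigma\preceq dI\}$. To see this, differentiate $T\Sigma T'=D$:

$$
\dot TT^{-1}D+(\dot TT^{-1}D)'+T\dot\Sigma T'=\dot D .
$$

The first matrix is strictly lower triangular. Thus $-\dot TT^{-1}D$ and $\dot D$ are the strictly lower and diagonal parts of $T\dot\Sigma T'$, and $\|\dot T\|_F+\|\dot D\|_F\le C\|\dot\Sigma\|_F$.

On the submodel $\Psi=I$, project any estimator $\tilde\Lambda$ onto the convex set $\{I_q\otimes\Sigma:d^{-1}I\preceq\Sigma\preceq dI\}$, and take the MCD of the resulting $\Sigma$. This yields estimators of $T_1$ and $D_1$ with total squared error at most $C\|\tilde\Lambda-\Lambda_0\|_F^2/q$. The lower bounds $c\rho_1$ and $cp/(nq)$ were proved on this submodel, so

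$$
\mathfrak M(\Lambda)\ge c(q\rho_1+p/n).
$$

The submodel $\Sigma=I$ likewise gives $\mathfrak M(\Lambda)\ge c(p\rho_2+q/n)$. Averaging the two bounds completes the proof. ∎
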